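\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title{On the complexity of extending partially and Markov exchangeable sequences of fixed length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [Di Cecco, arXiv:0908.4158] the extendibility of a partially or Markov exchangeable binary sequence is decided by a linear program that grows with the length of the extension. We ask whether this growth can be avoided. The length of the given sequence is fixed, while its rational probabilities and the length of the extension are written in binary. For partially exchangeable binary sequences the problem is NP--complete if at least two groups contain two or more variables, and is solvable in polynomial time otherwise. For Markov exchangeable sequences of $n$ terms on $d\geq2$ states it is NP--complete if $n\geq d+2$, whereas for $n\leq d+1$ every sequence is extendible.
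\end{abstract}

\section{\large Introduction}

An exchangeable law on $\{0,1\}^n$ is $r$--extendible when it is the marginal of an exchangeable law on $\{0,1\}^r$. These laws form a polytope, studied by de~Finetti \cite{dF}, and Crisma \cite{Cr} showed that its facets are given by Gale's evenness condition. Extendibility is thus governed by an explicit list of inequalities, however large $r$ is. The same inequalities solve the moment problem on $\{0,\ldots,r\}$ (see \cite{LST}, \cite{IKLS}). A functional analytic criterion for general state spaces is given in \cite{KY}.

Two weaker symmetries are partial exchangeability in the sense of de~Finetti, where variables may be permuted only within given groups, and Markov exchangeability \cite{DF}, where the probability of a word depends only on its first letter and its transition counts. For binary sequences, Di Cecco \cite{DC} described the extendible laws of both kinds as convex hulls of explicit points. He reported that he could not determine the facets for two groups, and in both settings he tested membership by a linear program with one constraint for each point. For two groups of two variables, each to be extended to length $r$, this uses $(r+1)^2$ constraints to test a table of nine numbers. He also noticed that all Markov exchangeable binary laws of three terms are extendible, and that this fails for four terms.

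We ask whether, for a sequence of fixed length, there is a criterion whose cost is polynomial in the number of digits of the data and of $r$. We settle this for all group sizes in the partially exchangeable binary case, and for all lengths and finite state spaces in the Markov case. The problem is NP--complete already for two groups of two binary variables, and for Markov exchangeable binary sequences of four terms. Unless $\mathrm{NP}=\mathrm{coNP}$, no analogue of Gale's condition exists for them. The obstacle is arithmetic: for odd $r\geq5$ we exhibit a $3\times3$ table which is $(r,r)$--extendible exactly when $r$ is composite. The binary encoding of $r$ is essential, since the linear program is polynomial in $r$ itself.

Hardness of moment problems is known when the dimension grows \cite{Pi}, and undecidability has been obtained for unbounded lattices \cite{Zd}. Here the dimension is fixed and the support is finite. Our starting point is the theorem of Manders and Adleman \cite{MA} on quadratic congruences. De Loera, Hemmecke, K\"oppe and Weismantel \cite{DHKW} deduced from it that minimizing $(x^2-a-by)^2$ over the integer points of a rectangle is NP--hard, and this is the closest earlier result. Combined with the equivalence of optimization and separation \cite{GLS}, it would give hardness under Turing reductions for groups of sizes four and two. Three further steps are needed here. We lower the degree to two in each variable, we construct a single law that encodes a given congruence, and we treat the Markov polytopes, whose generating points are rational and not polynomial functions of the counts.

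Section \ref{sec:gen} sets up the problem and the part of the reduction common to both symmetries. Section \ref{sec:dfpe} treats partial exchangeability. There we also show that allowing a relative error $\varepsilon$ in the lengths makes the problem solvable in time polynomial in the input size and $1/\varepsilon$. Section \ref{sec:me} treats Markov exchangeability. The longer proofs are in the appendices.

\section{\large A general setting}\label{sec:gen}

Each of our symmetries divides the words of a given length into classes, and a law has the symmetry when it is a mixture of the uniform laws on the classes. Fix the symmetry, the state space and the length (or the group sizes) of the given sequence, and view its laws as vectors in a fixed space $\mathbb{R}^D$. The $r$--extendible laws form a polytope, the convex hull of the marginals of the uniform laws on the classes of length $r$. We call these marginals its \emph{generators}. When there are several groups, $r$ is a vector of lengths.

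The \emph{extendibility problem} takes as input a rational law $w$ with the given symmetry, and $r$, both written in binary. It asks whether $w$ is $r$--extendible. By Carath\'eodory's theorem, a list of at most $D+1$ classes certifies a positive answer. So the problem is in NP provided that classes have short descriptions, from which they can be recognized and their generators computed in polynomial time.

The following argument, due to Karp and Papadimitriou \cite{KP}, connects the problem with the search for facets.

\begin{prop}\label{prop:KP}
Suppose that an extendibility problem is NP--complete and that $\mathrm{NP}\neq\mathrm{coNP}$. Then its polytopes cannot be described by systems of linear inequalities, each inequality of size polynomial in the size of $r$, such that one can test in polynomial time whether a given inequality belongs to the system of a given $r$.
\end{prop}
\begin{proof}
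A violated inequality would certify a negative answer, and an NP--complete problem would belong to coNP.
\end{proof}

\begin{thm}[\cite{MA}]\label{thm:MA}
Given natural numbers $a,b,c$ in binary, it is NP--complete to decide whether $x^2\equiv a \pmod b$ has an integer solution with $0\leq x\leq c$.
\end{thm}

We call any integer solution of the congruence a \emph{root}, and we call $(a,b,c)$ \emph{solvable} if there is a root with $|x|\leq c$. We may assume that $0\leq a,c<b$ and that $b$ exceeds any prescribed constant. In the reductions, asymptotic notation refers to $b\to\infty$ and is uniform in $a$ and $c$.

The next proposition, proved in Appendix A, turns the search for a small root into a membership question for one explicit vector.

\begin{prop}\label{prop:transfer}
Fix $m\geq1$ and let $b$ be large enough in terms of $m$. Let $\mathcal{C}\subseteq\mathbb{R}^D$ be a convex cone, $\psi:\mathbb{R}\to\mathbb{R}^D$ a polynomial map of degree at most $2m$, and $f$ a linear functional. Assume that
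\begin{itemize}
\item[(i)] $\psi(x)\in\mathcal{C}$ for every root $x$ with $|x|\leq b^4$;
\item[(ii)] $f(\psi(x))\leq x^2-c^2-\frac14$ for every integer $x$ with $|x|\leq b^4$;
\item[(iii)] if $(a,b,c)$ is not solvable, then $f\geq0$ on $\mathcal{C}$.
\end{itemize}
Then the vector
\begin{equation}\label{eq:wstar}
w^*=\psi(c)+\psi(-c)+b^{-7}\sum_{i=1}^{m+1}\big(\psi(ib^3)+\psi(-ib^3)\big)
\end{equation}
belongs to $\mathcal{C}$ if and only if $(a,b,c)$ is solvable.
\end{prop}

In both applications $\mathcal{C}$ is the cone spanned by the $r$--extendible laws. For integers $|x|\leq b^4$, the vector $\psi(x)$ will be a positive multiple of a rational law with the required symmetry, and $r$ and $\psi(x)$ will be computable in polynomial time. Dividing $w^*$ by its total mass then gives a many--one reduction from the problem of Theorem \ref{thm:MA}.

\section{\large Partially exchangeable binary sequences}\label{sec:dfpe}

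Following \cite{DC}, we call a binary sequence $(n_1,\ldots,n_g)$--DFPE if it consists of $g$ groups of sizes $n_i\geq1$ and its law is invariant under permutations within the groups. Let $w_{l_1,\ldots,l_g}$, for $0\leq l_i\leq n_i$, be the probability that, for every $i$, the first $l_i$ variables of group $i$ equal one. These $D=\prod_i(n_i+1)$ numbers are linear coordinates for the law, and $w_{0,\ldots,0}$ is its total mass.

Write $(k)_l=k(k-1)\cdots(k-l+1)$. For $\br=(r_1,\ldots,r_g)$ with $r_i\geq n_i$, a class is specified by the numbers $k_i\in\{0,\ldots,r_i\}$ of ones in the groups. The polytope $\Lambda_{\br}$ of the $\br$--extendible laws therefore has the generators
\begin{equation}\label{eq:lambda}
\lambda_{\bk;\br}=\left(\prod_{i=1}^g\frac{(k_i)_{l_i}}{(r_i)_{l_i}}\right)_{l_1,\ldots,l_g}.
\end{equation}
The functions $\bk\mapsto f(\lambda_{\bk;\br})$, with $f$ linear, are exactly the polynomials of degree at most $n_i$ in each $k_i$. We use \eqref{eq:lambda} also for real $k_i$. If $n_i\leq k_i\leq r_i-n_i$ for all $i$, it still defines a DFPE law, because the conditional probabilities for drawing without replacement remain positive.

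\subsection{\textmd{Extendibility}}

\begin{thm}\label{thm:dfpe}
Fix $(n_1,\ldots,n_g)$ and consider the extendibility problem for binary DFPE laws.\\
\textbf{a)} If at most one $n_i$ exceeds $1$, it is solvable in polynomial time.\\
\textbf{b)} Otherwise it is NP--complete, even when restricted to $r_1=\cdots=r_g$.
\end{thm}
\begin{proof}
a) For rational polytopes with a polynomial bound on the size of the vertices, a polynomial algorithm for minimizing linear functionals yields one for membership \cite[Theorem 6.4.9]{GLS}. Let $n_2=\cdots=n_g=1$. We have to minimize a polynomial which is affine in each of $k_2,\ldots,k_g$, so we may take $k_i\in\{0,r_i\}$ for $i\geq2$. Each of these $2^{g-1}$ choices leaves a polynomial in $k_1$. Its minimum over $\{0,\ldots,r_1\}$ is attained at an endpoint or next to a real zero of its derivative, and such zeros are located in polynomial time by Sturm sequences and bisection.

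b) Membership in NP follows from \eqref{eq:lambda}. Let $n_1,n_2\geq2$. Given $(a,b,c)$, put $M=b^{13}$ and let all the $r_i$ equal an integer $r\geq3M^2$, for instance $r=3M^2$. Introduce coordinates $x,y$ by
\[
k_1=M^2+x,\qquad k_2=M^2+Mx+y .
\]
Integer pairs $(k_1,k_2)$ correspond to integer pairs $(x,y)$. The function
\[
Z=\frac{(k_1-M^2)(k_2-M^2)}{M}-a-by=x^2-a-by+\frac{xy}{M}
\]
is affine in each of $k_1,k_2$. Hence
\[
F=4b^2Z^2+x^2-c^2-\tfrac12
\]
has degree at most two in each of them, and $F=f(\lambda_{\bk;\br})$ for a linear functional $f$.

Let $\psi(x)$ be $\lambda_{\bk;\br}$ at $y=(x^2-a)/b$, with $k_i=M^2$ for $i\geq3$. Its degree in $x$ is at most $n_1+2n_2$. If $|x|\leq b^4$, then $|y|\leq b^7$ and all the $k_i$ lie in $[M^2/2,2M^2]$. So $\psi(x)$ is a DFPE law, and it is a generator when $x$ is a root. This gives (i) of Proposition \ref{prop:transfer}. At these points $|Z|=|xy|/M\leq b^{-2}$, which gives (ii).

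Suppose that $(a,b,c)$ is not solvable. We show that $F>0$ on all of $\mathbb{Z}^2$, which gives (iii). This is clear if $|x|>c$. If $|x|\leq c$, then $x^2-a-by$ is a nonzero integer. For $|y|\leq2b$ we get $|Z|\geq1-2b^2/M\geq\frac12$, and for $|y|>2b$ we get $|Z|\geq(b-1)|y|-b^2\geq\frac12$. In both cases $F\geq b^2-c^2-\frac12>0$.
\end{proof}

The polytope $\Lambda_{\br}$ has full dimension in the hyperplane $w_{0,\ldots,0}=1$, and by Cramer's rule its facets are defined by inequalities of polynomial size. By Proposition \ref{prop:KP}, in case b) its facets cannot be recognized in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$. The role of arithmetic can also be seen without any hypothesis from complexity theory.

\begin{exm}
Code the two values as $\pm1$. For odd $r\geq5$, give the word $(u_1,u_2;v_1,v_2)$ the probability
\[
\frac1{16}\left[1+\frac{u_1u_2+v_1v_2}{4}+\frac{(u_1+u_2)(v_1+v_2)}{r}-\frac{u_1u_2v_1v_2}{2(r-1)}\right].
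\]
These numbers are positive and define a $(2,2)$--DFPE law. \emph{It is $(r,r)$--extendible if and only if $r$ is composite.}

Indeed, an $(r,r)$--DFPE law amounts to a law for the two group sums $A,B$, which are odd integers in $[-r,r]$. Given $A$, the conditional means of $u_1$ and $u_1u_2$ are $A/r$ and $(A^2-r)/(r)_2$, and the groups are conditionally independent given $(A,B)$. So the law extends ours exactly when
\[
\E A=\E B=\E A^2B=\E AB^2=0,\quad \E A^2=\E B^2=\frac{r^2+3r}{4},\quad \E AB=r,\quad \E A^2B^2=r^2 .
\]
The last two equations say that $AB=r$ almost surely. If $r$ is prime, this forces $A^2+B^2=r^2+1>(r^2+3r)/2$, which is impossible. If $r=r'r''$ with $r',r''\geq3$, then $r'^2+r''^2\leq2r^2/9<(r^2+3r)/2$. A suitable mixture of the uniform laws on $\{\pm(1,r),\pm(r,1)\}$ and on $\{\pm(r',r''),\pm(r'',r')\}$ then satisfies all the equations.
\end{exm}

\subsection{\textmd{Approximate extendibility}}

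For rational $0<\varepsilon\leq\frac12$, let $\br^\varepsilon$ have the entries $\max\{n_i,\lceil(1-\varepsilon)r_i\rceil\}$. At least one of the statements ``$w$ is not $\br$--extendible'' and ``$w$ is $\br^\varepsilon$--extendible'' is true. The \emph{approximate problem} is to return a true one, given $w$, $\br$ and $\varepsilon$. Only the lengths are relaxed, and the law must still be matched exactly. The following theorem is proved in Appendix B.

\begin{thm}\label{thm:approx}
Fix $(n_1,\ldots,n_g)$ and consider binary DFPE laws.\\
\textbf{a)} The approximate problem is solvable in time polynomial in the input size and in $1/\varepsilon$.\\
\textbf{b)} If at least two $n_i$ exceed $1$, then for every fixed $\delta>0$ it is NP--hard, even when restricted to $r_1=\cdots=r_g=r$ and $\varepsilon\geq r^{-\delta}$.
\end{thm}

\section{\large Markov exchangeability}\label{sec:me}

Let the state space be $\{0,\ldots,d-1\}$. Two words are equivalent if they have the same first letter and the same matrix of transition counts. They then have the same last letter. A law on words of length $n$ is $n$--ME if equivalent words have equal probability. It is $r$--extendible if it is the law of the first $n$ terms of an $r$--ME sequence on the same state space. Replacing a block of a word by an equivalent block preserves the class of the word, so any block of consecutive terms of an ME sequence is ME.

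Let $R=(r_{ij})$ be a matrix of nonnegative integers with row sums $r_i^+$ and column sums $r_i^-$, such that $r_i^+-r_i^-=\delta_{iu}-\delta_{iv}$ for some states $u,v$. By Whittle's formula \cite{Wh} (see \cite[Theorem 2.1]{Bi}), the number of words starting in $u$ with counts $R$ is $\prod_i r_i^+!/\prod_{i,j}r_{ij}!$ times the $(v,u)$ cofactor of the matrix $(\delta_{ij}-r_{ij}/r_i^+)$, where $0/0=0$. So we can test in polynomial time whether $(u,R)$ describes a nonempty class.

Under the uniform law on this class, the probability of an initial word with counts $N\leq R$ is the quotient of two such numbers, for $R-N$ and for $R$. All but at most $2n$ factors of the factorials cancel. Hence the generators are computable in polynomial time, and for fixed $n$ and $d$ the extendibility problem is in NP.

\subsection{\textmd{Binary sequences}}

Consider a nonconstant binary word of length $r$ starting in $0$. Suppose that it has $p+1$ zeros in $k+1$ runs and $q+1$ ones in $l+1$ runs. Then
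\begin{equation}\label{eq:range}
p+q=r-2,\qquad 0\leq k\leq p,\qquad 0\leq l\leq q,\qquad k-l\in\{0,1\},
\end{equation}
and the integer solutions of \eqref{eq:range} correspond bijectively to the classes of such words. A word of the class is specified by choosing which $k$ of its first $p$ zeros are followed by a one, and which $l$ of its first $q$ ones are followed by a zero. So the generator $\gamma=\gamma(p,q,k,l)$ gives an initial word $\omega$, starting in $0$ and with counts $n_{ij}$, the probability
\begin{equation}\label{eq:gamma}
\gamma(\omega)=\frac{(p-k)_{n_{00}}(k)_{n_{01}}}{(p)_{n_{00}+n_{01}}}\cdot\frac{(q-l)_{n_{11}}(l)_{n_{10}}}{(q)_{n_{10}+n_{11}}},
\end{equation}
whenever the denominators do not vanish. This is the urn description of \cite{Za} and \cite{DC}. Formula \eqref{eq:gamma} also defines an $n$--ME law for real parameters such that $k$, $p-k$, $l$ and $q-l$ are at least $n$.

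\begin{thm}\label{thm:me}
For every fixed $n\geq4$, the extendibility problem for binary $n$--ME laws is NP--complete, even when restricted to laws starting in $0$.
\end{thm}

The proof is in Appendix C. Its functional involves only the first four terms. On a Markov chain that leaves $0$ with probability $u$ and leaves $1$ with probability $v$, it is close to a multiple of $u(u+v-\frac32)^2$. On the generators with both $p$ and $q$ of order $r$, it is therefore small only near a parabola in the $(p,k)$ plane. We adjust its coefficients so that it can be negative only along two short arcs of that parabola. After a change of lattice coordinates, the integer points closest to these arcs correspond to the roots of the congruence.

\subsection{\textmd{Larger state spaces}}

The threshold between three and four terms has an analogue for every number of states.

\begin{thm}\label{thm:d}
Fix $d\geq2$ and $n$, and consider $n$--ME laws on $d$ states.\\
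\textbf{a)} If $n\leq d+1$, every such law is the initial segment of an infinite ME sequence.\\
\textbf{b)} If $n\geq d+2$, the extendibility problem is NP--complete.
\end{thm}
\begin{proof}
a) It suffices to extend the uniform law on the class of a word $\omega$. Suppose that some state $z$ is absent from the first $n-1$ letters of $\omega$. The words equivalent to $\omega z^i$ are exactly the words $\omega'z^i$ with $\omega'$ equivalent to $\omega$. So we may continue with $z$ forever. If there is no such state, the first $n-1$ letters list every state exactly once. Each state then has a single successor, the class is $\{\omega\}$, and $\omega$ begins a deterministic Markov chain.

b) By Theorem \ref{thm:me} we may assume $e=d-2\geq1$. Let $u$ be the word $2\,3\cdots(d-1)$, of length $e$. Given a binary $(n-e)$--ME sequence $X$ starting in $0$, the sequence $uX$ is $n$--ME. We claim that $X$ is $r$--extendible on two states if and only if $uX$ is $(r+2e)$--extendible on $d$ states. Since $n-e\geq4$, this reduces the problem of Theorem \ref{thm:me} to ours.

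For binary $\omega$, the words equivalent to $u\omega u$ are the words $u\omega'u$ with $\omega'$ equivalent to $\omega$. So if $Y$ is an $r$--ME extension of $X$, then $uYu$ is an ME extension of $uX$.

Conversely, let $\mathcal{K}$ be a class charged by an $(r+2e)$--ME extension of $uX$. All its words begin with $u0$ and have binary letters in the positions $e+1,\ldots,n$, which we call the window. It suffices to show that the law of the window under the uniform law on $\mathcal{K}$ is $r$--extendible on two states. If no window contains $10$, this law is a mixture of point masses at words $0^i1^{i'}$, and these extend by repeating the last letter.

Otherwise choose a word $u\omega v\in\mathcal{K}$ in which the maximal binary block $\omega$ contains $10$. Let $\omega_0$ be $0$ or $01$, according as $\omega$ ends in $0$ or in $1$. After removing the transitions of $\omega_0$ from those of $\omega$, we are left with equally many transitions $01$ and $10$, and at least one of each. The remaining transitions can thus be arranged as a closed walk based at $0$, or as one based at $1$. If $v$ contained a binary letter, we could replace $\omega$ by $\omega_0$ and insert the closed walk at that letter. The resulting word of $\mathcal{K}$ would have a nonbinary letter in the window, which is impossible.

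So the counts of $\mathcal{K}$ include only one transition from a nonbinary to a binary letter. Every word of $\mathcal{K}$ is then of the form $u\omega v$, with $\omega$ binary and $v$ free of binary letters. If a letter occurred twice in $v$, we could move the closed walk between the two occurrences into $u$, and obtain a word of $\mathcal{K}$ not beginning with $u0$. Hence $v$ has at most $e$ letters. The terms in positions $e+1,\ldots,e+r$ are therefore binary, and they form the required $r$--ME extension.
\end{proof}

\section{\large Concluding remarks}

For fixed group sizes, the $\infty$--extendible binary DFPE laws are the moment vectors of probability measures on $[0,1]^g$. By Carath\'eodory's theorem and quantifier elimination \cite{Ta} they form a fixed semialgebraic set, whose membership problem is solvable in polynomial time. For these laws the difficulty thus lies in the exact finite length of the extension: it disappears at infinite length and, by Theorem \ref{thm:approx}, when a fixed relative error in the lengths is accepted.

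We have not proved an analogue of Theorem \ref{thm:approx} for Markov exchangeable laws. Our argument shortens each group separately, whereas in \eqref{eq:range} the two urns are tied together.

\section*{\large Appendix A. Proof of Proposition \ref{prop:transfer}}

By (ii),
\begin{equation}\label{eq:neg}
f(w^*)\leq-\tfrac12+2b^{-1}\sum_{i=1}^{m+1}i^2\leq-\tfrac14 .
\end{equation}
If $(a,b,c)$ is not solvable, (iii) shows that $w^*\notin\mathcal{C}$.

Now let $x_0\in[0,c]$ be a root. Write $\psi(x)+\psi(-x)=\Psi(x^2)$, where $\Psi$ has degree at most $m$. Put
\[
\tau_0=x_0^2,\qquad \tau_1=(x_0+b)^2,\qquad t_i=(x_0+ib^3)^2\quad(1\leq i\leq m+1).
\]
By (i), the values of $\Psi$ at all these points lie in $\mathcal{C}$. Since $\tau_0\leq c^2<\tau_1<4b^2$, we have $c^2=(1-\theta)\tau_0+\theta\tau_1$ with $\theta\in[0,1]$.

Let $\ell_1,\ldots,\ell_{m+1}$ be the Lagrange basis for the nodes $t_i/b^6=i^2+O(b^{-2})$. These polynomials have bounded coefficients, and $\ell_i(j^2)=\delta_{ij}+O(b^{-2})$ for $1\leq j\leq m+1$. From $\Psi(t)=\sum_i\ell_i(t/b^6)\Psi(t_i)$ we obtain
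\[
w^*=(1-\theta)\Psi(\tau_0)+\theta\Psi(\tau_1)+\sum_{i=1}^{m+1}\beta_i\Psi(t_i),
\]
where
\[
\beta_i=\Big[\ell_i(c^2/b^6)-(1-\theta)\ell_i(\tau_0/b^6)-\theta\,\ell_i(\tau_1/b^6)\Big]+b^{-7}\sum_{j=1}^{m+1}\ell_i(j^2).
\]
The bracket is the error of linear interpolation on an interval of length at most $4b^{-4}$, so it is $O(b^{-8})$. Thus $\beta_i=b^{-7}(1+O(1/b))>0$, and $w^*\in\mathcal{C}$. \hfill$\Box$

\section*{\large Appendix B. Proof of Theorem \ref{thm:approx}}

a) We first prove a statement about one group of size $n$. \emph{There is $C\geq n$, depending only on $n$, such that $\lambda_{k;r}\in\Lambda_{r-h}$ whenever $k\in[0,r]$ is real, $h\leq r/2$ is an integer and $h\min(k,r-k)\geq Cr$.}

The hypotheses imply $\min(k,r-k)\geq2C$. By Lagrange interpolation,
\[
\lambda_{k;r}=\sum_{j=0}^nc_j\,\lambda_{\lfloor k\rfloor+j;r},
\]
where $\sum_jc_j=1$ and the $c_j$ are bounded in terms of $n$. Let $Y_j$ be the number of ones in $r-h$ draws without replacement from $r$ balls, of which $k'=\lfloor k\rfloor+j$ are ones. Then $\lambda_{k';r}=\E\lambda_{Y_j;r-h}$, and $Y_j$ has variance
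\[
v_j=\frac{h(r-h)k'(r-k')}{r^2(r-1)} .
\]
We have $v_0\geq C/8$ and $|\E Y_j-\E Y_0|\leq n$, and $v_j/v_0\to1$ uniformly as $C\to\infty$.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}, so each cumulant of $Y_j$ of fixed order at least two is $O(v_j)$. Hence the first $n$ moments of $(Y_j-\E Y_0)/\sqrt{v_0}$ tend uniformly to those of the standard normal law. So do their combinations with the weights $c_j$.

The normal law has infinite support, so its moment vector is interior to the convex hull of finitely many points $(z,z^2,\ldots,z^n)$. This remains true after small changes of the moment vector and of the numbers $z$. Replace each $z$ by the nearest number $(y-\E Y_0)/\sqrt{v_0}$ with $y$ an integer. For large $C$ these integers lie in $[0,r-h]$, because $\E Y_0$ and $r-h-\E Y_0$ are both at least $v_0$. We obtain a random variable $Y$ on $\{0,\ldots,r-h\}$ with $\E\phi(Y)=\sum_jc_j\E\phi(Y_j)$ for all polynomials $\phi$ of degree at most $n$. Thus $\lambda_{k;r}=\E\lambda_{Y;r-h}$, and the statement is proved.

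Take $C$ valid for all the $n_i$ and put $L=\lceil2C/\varepsilon\rceil$. Let $A_i$ consist of the integers in $[0,r_i]$ together with the real numbers $k$ satisfying $L\leq k\leq r_i-L$. Let $\widetilde\Lambda$ be the convex hull of the $\lambda_{\bk;\br}$ with $k_i\in A_i$ for all $i$. For $L\leq k\leq r_i-L$ the statement applies with $h=\lfloor\varepsilon r_i\rfloor\geq\varepsilon r_i/2$. Since \eqref{eq:lambda} is a product over the groups, we get
\[
\Lambda_{\br}\subseteq\widetilde\Lambda\subseteq\Lambda_{\br^\varepsilon}.
\]
It is therefore enough to decide whether $w\in\widetilde\Lambda$.

The set $\prod_iA_i$ is a union of at most $(2L+1)^g$ boxes, possibly degenerate. By Carath\'eodory's theorem, $w\in\widetilde\Lambda$ if and only if, for one of at most $(2L+1)^{gD}$ lists of $D$ boxes, $w$ is a convex combination of points $\lambda_{\bk;\br}$ with one $\bk$ in each box of the list. For each list, this condition is one fixed first order formula over the reals, whose free variables are $w$, $\br$ and the corners of the boxes. By \cite{Ta} it is equivalent to a fixed Boolean combination of polynomial inequalities with integer coefficients, which can be evaluated in polynomial time.

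b) Use the construction in the proof of Theorem \ref{thm:dfpe} b). Expand $F=\sum_{i,j\leq2}F_{ij}(k_1)_i(k_2)_j$, and for a common length $r'$ put
\[
f_{r'}(w)=\sum_{i,j\leq2}F_{ij}\,(r')_i(r')_j\,w_{i,j,0,\ldots,0}.
\]
Thus $f_r=f$. If $(a,b,c)$ is not solvable, then $F>0$ on $\mathbb{Z}^2$, so $f_{r'}\geq0$ on $\Lambda_{(r',\ldots,r')}$ for every $r'$.

The numbers $F_{ij}(r)_i(r)_jw^*_{i,j,0,\ldots,0}$ do not depend on $r$, and are $O(b^J)$ for an absolute integer $J$. Take $\varepsilon=b^{-J-1}$, and let $r$ be a fixed power of $b$ with $r\geq3M^2$ and $r^{-\delta}\leq\varepsilon$. For $r'=\lceil(1-\varepsilon)r\rceil$, \eqref{eq:neg} gives
\[
f_{r'}(w^*)=f_r(w^*)+O(\varepsilon b^J)<0 .
\]
So the normalized law is $\br$--extendible in the solvable case, and is not even $\br^\varepsilon$--extendible otherwise. \hfill$\Box$

\section*{\large Appendix C. Proof of Theorem \ref{thm:me}}

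We verify the hypotheses of Proposition \ref{prop:transfer} for the cone spanned by the $r$--extendible laws starting in $0$. Implied constants depend at most on $n$. Put
\[
M=4b^{22},\qquad s=\tfrac34bM^3,\qquad r=2s+5,\qquad H=2s(2s+1).
\]

\paragraph{The functional.}
Write $w(\omega)$ for the probability that the sequence begins with $\omega$, and define
\begin{align*}
\mu_{00}&=w(01), & \mu_{10}&=w(01)-w(001), & \mu_{20}&=w(01)-2w(001)+w(0001),\\
\mu_{01}&=w(010), & \mu_{11}&=w(0101), & \mu_{02}&=w(010)-w(0110).
\end{align*}
For $p\geq3$ and $q\geq2$, \eqref{eq:gamma} gives $\mu_{ii'}(\gamma)=(k)_{i+1}(l)_{i'}/\big((p)_{i+1}(q)_{i'}\big)$. With parameters $\alpha,\nu,\sigma$ to be chosen, let
\[
f_0=\frac{\mu_{20}+2\mu_{11}+\mu_{02}}{H}+\alpha\mu_{11}+\nu(\mu_{10}+\mu_{01})+\sigma^2\mu_{00}.
\]
Introduce the coordinates
\[
p=s+\xi+2,\qquad q=s-\xi+1,\qquad k=\kappa+1,\qquad l=\kappa+j,\qquad j\in\{0,1\},
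\]
and put $z=\kappa+j/2$ and $T=s^2-\xi^2=(p-2)(q-1)$. For $p\geq3$ and $q\geq2$ we have
\begin{equation}\label{eq:f0}
f_0(\gamma)=\frac{k\,\Phi}{(p)_3(q)_2},
\end{equation}
where
\[
\Phi=\frac{(\kappa)_2(q)_2+2\kappa lT+(l)_2(p-1)_2}{H}+T\Big[\alpha\kappa l+\nu\big(\kappa q+l(p-1)\big)+\sigma^2(p-1)q\Big].
\]
The fraction equals $\kappa(\kappa-1)+j\kappa(1+\xi/s)+2\kappa T/H$. The bracket equals
\[
\alpha(z^2-j/4)+\nu\big((2s+2)z+j\xi\big)+\sigma^2(T+2s+1).
\]
Completing the square and using $\xi^2=s^2-T$, we obtain the identity
\begin{equation}\label{eq:Phi}
\Phi=\zeta^2-\tfrac14+T\big\{\pi(z)+j(\eta_0+\eta_1\xi)\big\},
\end{equation}
where
\begin{gather*}
\zeta=z-\frac12-\sigma T+\frac{j\xi}{2s},\qquad \eta_0=\frac1{4s^2}-\frac1H-\frac\alpha4,\qquad \eta_1=\nu+\frac\sigma s,\\
\pi(z)=\alpha z^2+\Big(2\sigma+\frac2H+(2s+2)\nu\Big)z+(2s+1)\sigma^2-\sigma .
\end{gather*}

\paragraph{The parameters.}
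Put
\[
\xi_0=\frac{bM^2}{2},\qquad T_0=s^2-\xi_0^2,\qquad z_0=\frac{T_0}{bM^3}=\frac{9bM^3}{16}-\frac{bM}{4},
\]
which are integers, and
\[
K=z_0-\frac12+\frac a{bM},\qquad \sigma=\frac K{T_0},\qquad x=z_0-z .
\]
Choose $\alpha$ and $\nu$ so that, identically in $z$,
\begin{equation}\label{eq:pi}
\pi(z)=\alpha\Big(x^2-c^2-\frac12\Big)+\frac1{4T_0}\Big(1+\frac xK\Big).
\end{equation}
The quadratic coefficients agree automatically. The constant terms determine $\alpha$, and the linear coefficients then determine $\nu$.

We have $\sigma=(1+O(1/s))/(bM^3)$. Up to factors $1+O(M^{-2})$, the quantities $T_0$, $z_0$, $K$, $\sigma$, $\pi(0)$, $\alpha$ are respectively
\[
s^2,\qquad \frac{3s}4,\qquad \frac{3s}4,\qquad \frac3{4s},\qquad \frac3{8s},\qquad \frac2{3s^3}.
\]
Comparing the linear coefficients in \eqref{eq:pi} gives
\[
(2s+2)\eta_1=\frac{2\sigma}s-\frac2H-2\alpha z_0-\frac1{4T_0K}=\frac1{s^2}\Big(\frac32-\frac12-1+O(M^{-2})\Big).
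\]
This cancellation is the reason for the constant $\frac34$ in the definition of $s$. Consequently
\begin{equation}\label{eq:eta}
\eta_0=O(s^{-3}),\qquad \eta_1=O(s^{-3}M^{-2}),
\end{equation}
and the coefficients of $Hf_0$ tend to those of
\[
f_\infty=\mu_{20}+2\mu_{11}+\mu_{02}-3(\mu_{10}+\mu_{01})+\tfrac94\mu_{00}.
\]

\paragraph{Two estimates.}
In this step $\xi$ and $x$ may be real, with $T\geq s^2/5$ and $|x|\leq s$. Then $\alpha T$ is of order $1/s$. Put $h=|\xi|-\xi_0$ and $\rho=j\xi/(2s)-a/(bM)$. By the definition of $\zeta$,
\begin{equation}\label{eq:link}
x+\zeta-\rho=\sigma(T_0-T)=\sigma h\,(|\xi|+\xi_0).
\end{equation}
Since $\sigma\xi_0\sim1/(2M)$, it follows that
\begin{equation}\label{eq:h}
h=O\big(M(1+|x|+|\zeta|)\big).
\end{equation}
Equation \eqref{eq:link} also gives $T/T_0=1-(x+\zeta-\rho)/K$. Hence, by \eqref{eq:pi},
\[
T\pi(z)-\frac14=\alpha T\Big(x^2-c^2-\frac12\Big)-\frac{x^2}{4K^2}-\frac{\zeta-\rho}{4K}\Big(1+\frac xK\Big).
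\]
After division by $\alpha T$, the last two terms are $O(x^2/s+|\zeta|+j+1/M)$. By \eqref{eq:eta} and \eqref{eq:h},
\[
\frac{\eta_0+\eta_1\xi}{\alpha}=O\Big(1+\frac{|\xi|}{M^2}\Big)=O\Big(b+\frac{|x|+|\zeta|}M\Big).
\]
Insert these in \eqref{eq:Phi}, and use $|x|\leq x^2+1$ and $|\zeta|\leq M\zeta^2+1/M$. We get the first estimate:
\begin{equation}\label{eq:est1}
\frac{\Phi}{\alpha T}=\big(1+O(1/M)\big)\Big(\frac{\zeta^2}{\alpha T}+x^2\Big)-c^2-\frac12+O(1/M)+O(jb).
\end{equation}

Suppose in addition that $|h|\leq2Mb^4$, and define $y$ by $h=Mx-y$. Then
\[
bM\sigma(T_0-T)=\big(1+O(1/s)\big)\Big(bh+\frac{h^2}{M^2}\Big),\qquad bM\rho=-a\pm j\Big(\frac b3+\frac{2h}{3M^2}\Big),
\]
where the sign is that of $\xi$. So \eqref{eq:link} yields the second estimate:
\begin{equation}\label{eq:est2}
bM\zeta=\Big(x-\frac yM\Big)^2-a-by\pm\frac{jb}3+O\Big(\frac{b^4}M\Big).
\end{equation}

\paragraph{Conditions (i) and (ii).}
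For real $x$ take
\[
j=0,\qquad \kappa=z_0-x,\qquad y=\frac{x^2-a}b,\qquad \xi=\xi_0+Mx-y,
\]
and let $\psi(x)=(p)_{n-1}(q)_{n-1}\,\gamma(p,q,k,l)$. By \eqref{eq:gamma}, this is a polynomial map of degree at most $4(n-1)$. For $|x|\leq b^4$ we have $|y|\leq b^7$, $\xi>0$, $p,q\sim s$ and $k,l\sim\frac34s$. Thus $\psi(x)$ is a positive multiple of an $n$--ME law. If $x$ is a root, the parameters are integers satisfying \eqref{eq:range}, which proves (i).

In the same range \eqref{eq:est2} gives $bM\zeta=O(b^{11}/M)$. So $\zeta^2/(\alpha T)=O(b^{21}/M)=o(1)$, and \eqref{eq:est1} gives $\Phi/(\alpha T)=x^2-c^2-\frac12+o(1)$. By \eqref{eq:f0},
\[
f_0(\psi(x))=W(x)\,\frac\Phi{\alpha T},\qquad W(x)=\alpha Tk\,\frac{(p)_{n-1}(q)_{n-1}}{(p)_3(q)_2}>0 .
\]
The numbers $p,q,k$ vary by $O(Mb^4)$ in this range, so $W(x)=W(0)(1+O(1/M))$. As $b^8/M\to0$, the functional $f=f_0/W(0)$ satisfies $f(\psi(x))=x^2-c^2-\frac12+o(1)$. This proves (ii).

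\paragraph{Condition (iii).}
We show that if $f_0$ is negative at a generator, then $(a,b,c)$ is solvable. There are five cases.

\emph{1. The word is constant, or $k=0$.} The class is a single word, which begins with $0000$, $0001$, $0011$ or $0111$. On the first, $f_0$ vanishes. On the others $f_\infty$ takes the values $1$, $1$ and $\frac14$, so $f_0$ is positive.

\emph{2. $p\leq2$.} There are at most three zeros, $l\leq2$ and $q\geq r-4$. With probability $1-O(1/r)$ the word begins with $0001$, $0011$ or $0111$. Hence $Hf_0\geq\frac14-o(1)>0$.

\emph{3. $k\geq1$ and $q\leq1$.} Here $k\leq2$ and $p\geq r-3$. So $\mu_{00}=k/p$, while $\mu_{10}$, $\mu_{20}$ and $\mu_{11}$ are $O(r^{-2})$. The first run of ones has length at most two and is followed by a zero, so $w(010)+w(0110)=w(01)$. Writing $w(010)=\theta w(01)$ with $\theta\in[0,1]$, we get
\[
Hf_0=\frac kp\Big(2\theta-1-3\theta+\frac94+o(1)\Big)=\frac kp\Big(\frac54-\theta+o(1)\Big)>0 .
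\]

In the remaining cases $k\geq1$, $p\geq3$ and $q\geq2$. Then $f_0$ has the sign of $\Phi$. Moreover $T\geq2s-1$, and \eqref{eq:range} gives $0\leq z\leq s-|\xi|+\frac32$.

\emph{4. $z\leq z_0/3$.} Here $x\geq2z_0/3$. By \eqref{eq:pi} and \eqref{eq:eta}, the expression in braces in \eqref{eq:Phi} is at least $(1-o(1))/(6s)$. Hence $\Phi\geq\frac13-\frac14-o(1)>0$.

\emph{5. $z>z_0/3$.} Here $s-|\xi|\geq s/5$, so $T\geq s^2/5$, and also $|x|\leq s$. Suppose that $\Phi<0$. By \eqref{eq:est1}, $x=O(b)$ and $\zeta^2=O(b^2/s)$, so that $bM\zeta=o(1)$. By \eqref{eq:h}, $h=O(Mb)$, and \eqref{eq:est2} applies. The number $y=Mx-h$ is an integer, because $2x$ is an integer and $M$ is even. Since $(x-y/M)^2=h^2/M^2=O(b^2)$, \eqref{eq:est2} shows first that $y=O(b)$, and then that
\[
x^2-a-by\pm\frac{jb}3=o(1).
\]
If $j=1$, then $x\in\frac12+\mathbb{Z}$. The left side lies in $\frac14+\frac13\mathbb{Z}$ and has absolute value at least $\frac1{12}$, a contradiction. So $j=0$. The left side is now an integer, hence zero, and $x$ is a root. Finally, \eqref{eq:est1} with $j=0$ gives $x^2<c^2+1$, that is, $|x|\leq c$. Thus $(a,b,c)$ is solvable.

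This proves (iii), and the theorem follows from Proposition \ref{prop:transfer} and Theorem \ref{thm:MA}. \hfill$\Box$

\end{document}
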